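# Level-Adaptive Conditional Gradient Methods: Adapting to Local Curvature without Function Values Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a conditional gradient method can adapt to local curvature without ever evaluating the objective. We measure adaptivity by the quantity $B$ obtained from the classical nonconvex Frank-Wolfe bound when the largest curvature is replaced by its average over the levels of the objective. The largest curvature enters only through its logarithm $K$. We study three variants of a method called LACG (Level-Adaptive Conditional Gradient). LACG-V uses function values and needs $\mathcal O(BK)$ queries. LACG-R uses random sampling instead and needs $\tilde{\mathcal O}(B^{3/2}K)$ gradients. LACG-D uses neither. It follows a fixed step-size schedule shaped like the universal trees of parity games, and needs

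$$B^{(1+o(1))\log_2(K/\log_2^2B)}$$

gradients as $B$ and $K/\log_2^2B$ tend to infinity. Our main result is that this bound is optimal, including the leading constant in the exponent, among all deterministic methods that see only gradients. The lower bound holds on the unit disk. For $K=B$, giving up function values thus raises the deterministic complexity from $\mathcal O(B^2)$ to $B^{(1+o(1))\log_2B}$.

## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathcal X} f(\mathbf x),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter $D$, and $f$ is smooth and possibly nonconvex. Let $[f_*,f^*]$ be the range of $f$ on $\mathcal X$. If $\nabla f$ is $L$-Lipschitz, the Conditional Gradient (CG), or Frank-Wolfe (FW), method reaches FW gap $\epsilon$ in a number of iterations of order

$$\frac{f^*-f_*}{\epsilon}+\frac{D^2}{\epsilon^2}\,L\,(f^*-f_*).\tag{2}$$

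**Motivation.** Yuan (2026) proposed ALFCG, which replaces $L$ in the short step by the accumulator

$$L_t=\rho\Big(1+\sum_{i<t}L_i^2\|\mathbf x_{i+1}-\mathbf x_i\|^2\Big)^{1/2}.\tag{3}$$

That method is presented as both *$f$-value-free* and *adaptive to local geometry*. Its guarantees, however, are stated in terms of the global constant $L$. Are the two properties compatible at all?

To make the question quantitative, let $\mathcal L(s)$ bound the curvature of $f$ on the level set $\{f=s\}$. We replace $L(f^*-f_*)$ in (2) by $\int\mathcal L(s)\,ds$ and call the result $B$. It can be exponentially smaller than (2). For example, $f(\mathbf x)=(\|\mathbf x\|^2+\tau^2)^{1/2}$ on the unit ball has $L=1/\tau$, whereas $\mathcal L(s)=1/s$ integrates to about $\ln(1/\tau)$.

We show that backtracking attains $B$ up to a factor of order $K=\log_2(LD^2/\epsilon)$. The question is how close a method can come without function values.

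**Contributions.** We answer this question as follows.

**(a) A deterministic value-free method.** LACG-D needs at most $2^{12}B^5(2+K/\log_2^2B)^{\log_2B+3}$ gradients and linear minimizations, in any dimension (Theorem 4). For fixed $B$ this is polylogarithmic in $L$, whereas the accumulator (3) can need $\Omega(L^2)$ iterations (Proposition 7).

**(b) A matching lower bound.** No deterministic value-free method improves the leading term of this exponent (Theorem 11 and Corollary 12). This holds even if the method knows $B$ and $K$ and may query any feasible points. As $B\to\infty$, such methods can stay within a polynomial of the backtracking bound exactly when $K=\mathcal O(\log^2B)$.

**(c) Two ways to avoid the lower bound.** Function values give $\mathcal O(BK)$ queries, and randomization gives $\tilde{\mathcal O}(B^{3/2}K)$ gradients (Theorem 6).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes LACG, Section 5 states the upper and lower bounds, and Section 6 concludes. The proofs are in the Appendix.

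## 2 Related Work

**Adaptive Frank-Wolfe Algorithms.** The nonconvex $\mathcal O(\epsilon^{-2})$ rate is proved by Lacoste-Julien (2016). Backtracking variants (Pedregosa et al., 2020; Ito et al., 2023) estimate local curvature from function values. So does the auto-conditioned method of Giang-Tran et al. (2026), who also observe that the monotonicity of (3) leads to conservative steps. Our variant LACG-V is ordinary backtracking and serves as the benchmark.

**Value-Free Methods.** AdaGrad-type rules (Ward et al., 2020; Yuan, 2026) handle nonconvex objectives, with bounds that grow polynomially in $L$. Malitsky and Mishchenko (2020) adapt to local curvature using gradient differences, for convex objectives. Under convexity, the gradient at the end of a step can certify descent. This certificate is unavailable for (1).

**Non-Uniform Smoothness.** Curvature bounds that depend on the objective value are used by Vaswani and Babanezhad (2025) for line search and by Kuruzov et al. (2026) for acceleration. We allow an arbitrary bounded profile, with no monotonicity or continuity.

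**Gradient-Only Lower Bounds.** The closest work is that of Chewi et al. (2023). For globally smooth univariate functions, they show that deterministic gradient-only methods need $\Theta(\epsilon^{-2})$ queries, and that randomness or function values help. Jordan et al. (2023) show that deterministic gradient-only methods have no finite guarantee for Goldstein stationarity.

Both papers report a constant slope and hide ascents between the queries, and we borrow this idea. Our new difficulty is that all ascents must start and end at a few shared levels. Also, for global smoothness gradient descent is already optimal among dimension-free methods (Carmon et al., 2020), whereas our separation is achieved by dimension-free methods. Our planar adversary is inspired by the hidden paths of Hirsch et al. (1989). Sampling gradients at random points of a segment, as LACG-R does, appears in Zhang et al. (2020) and Chewi et al. (2023).

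**Universal Trees.** The recursion defining our schedule is that of the succinct universal trees of Jurdziński and Lazić (2017), in the form used for parity games by Lehtinen et al. (2022). Czerwiński et al. (2019) proved that universal trees must have quasi-polynomial size. Our counting argument is a relative of theirs, and follows the standard induction for Pajor's form of the Sauer-Shelah lemma (see Anstee et al., 2002).

To our knowledge, the complexity of value-free adaptation to a curvature profile has not been determined before. Appendix A compares the resulting bounds.

## 3 Assumptions and Preliminaries

• **Assumptions.** We fix $\epsilon>0$ and integers $b,K\ge1$, and put $B=2^b$.

**Assumption 1 (Feasible Set and Objective).** The set $\mathcal X$ is compact and convex with diameter $D>0$. The function $f$ is continuously differentiable near $\mathcal X$, and $\nabla f$ is Lipschitz on $\mathcal X$.

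**Assumption 2 (Curvature Profile).** There is a Borel function $\mathcal L:[f_*,f^*]\to[0,\infty)$ such that

$$\limsup_{\mathcal X\ni\mathbf y\to\mathbf x}\frac{\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|}{\|\mathbf y-\mathbf x\|}\le\mathcal L(f(\mathbf x))\qquad\text{for all }\mathbf x\in\mathcal X,$$

and

$$\frac{f^*-f_*}{\epsilon}+\frac{D^2}{\epsilon^2}\int_{f_*}^{f^*}\mathcal L(s)\,ds\le B,\qquad \frac{D^2}{\epsilon}\sup_s\mathcal L(s)\le2^K.\tag{4}$$

For the constant profile $\mathcal L\equiv L$, the first quantity in (4) equals (2).

• **Linear Minimization Oracle (LMO).** The oracle returns $\mathrm{LMO}(\mathbf g)\in\arg\min_{\mathbf v\in\mathcal X}\langle\mathbf g,\mathbf v\rangle$.

• **Stationarity Measure.** The FW gap is $\mathcal G(\mathbf x)=\max_{\mathbf v\in\mathcal X}\langle\nabla f(\mathbf x),\mathbf x-\mathbf v\rangle$. We call $\mathbf x$ *$\epsilon$-stationary* if $\mathcal G(\mathbf x)\le\epsilon$.

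• **Value-Free Complexity.** A *deterministic value-free method* is given $\mathcal X,\epsilon,B,K$. It chooses each query point in $\mathcal X$ as an arbitrary function of the gradients at its earlier queries. We write $N(B,K)$ for the least $N$ such that some such method queries an $\epsilon$-stationary point within $N$ queries on every instance satisfying Assumptions 1 and 2.

## 4 The Proposed Algorithm

The three variants of LACG share one update and differ in how they choose its size.

### 4.1 Steps of Prescribed Size

Suppose $\mathcal G(\mathbf x)>\epsilon$ and let $\mathbf v=\mathrm{LMO}(\nabla f(\mathbf x))$. For $0\le r\le\epsilon$, the *step of size $r$* leads to

$$\mathbf x[r]:=\mathbf x+\frac{r}{\mathcal G(\mathbf x)}(\mathbf v-\mathbf x)\in\mathcal X.$$

Thus $r$ is the decrease predicted by the linear model. We write $\phi_{\mathbf x}(u):=f(\mathbf x[u])$. Then $\phi_{\mathbf x}'(0)=-1$, and each value of $\phi'_{\mathbf x}$ costs one gradient.

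### 4.2 The Universal Schedule

Set

$$h=\lceil (K+1)/b\rceil,\qquad r_k=\epsilon B^{k-h}\quad(0\le k\le h),\qquad R=\lceil24B^{5/2}\rceil.$$

We define finite lists of step sizes by concatenation:

$$\mathsf S(k,j):=\begin{cases}R\text{ copies of }r_k,&\text{if }k=0\text{ or }j=0,\\ \mathsf S(k,j-1),\ \mathsf S(k-1,j),\ \mathsf S(k,j-1),&\text{otherwise.}\end{cases}\tag{5}$$

The list $\mathsf S(k,j)$ is designed to pass fewer than $2^j$ highly curved levels at unknown positions. Its first part passes the upper half of them. Its middle part uses finer steps to pass the median one, and its last part passes the rest.

> **Algorithm 1: LACG for Problem (1).**
>
> **Input:** $\mathbf x_0\in\mathcal X$ and $\epsilon>0$. Option D also takes $b$ and $K$, and Option R takes a sample size $m$.
>
> Set $r=\epsilon$. For $t=0,1,2,\dots$:
>
> **S1)** Compute $\nabla f(\mathbf x_t)$, call the LMO, and stop if $\mathcal G(\mathbf x_t)\le\epsilon$.
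>
> **S2)** Choose or test the step size.
>
> - **LACG-D (deterministic):** Let $r$ be the next entry of $\mathsf S(h,b+3)$, and accept.
> - **LACG-V (values):** Accept if $f(\mathbf x_t[r])\le f(\mathbf x_t)-r/4$.
> - **LACG-R (randomized):** Draw $u_1,\dots,u_m$ independently and uniformly from $[0,r]$. Accept if $\phi'_{\mathbf x_t}(u_i)\le-1/2$ for all $i$.
>
> **S3)** Set $\mathbf x_{t+1}=\mathbf x_t[r]$ on acceptance and $\mathbf x_{t+1}=\mathbf x_t$ otherwise. In Options V and R, replace $r$ by $\min(2r,\epsilon)$ on acceptance and by $r/2$ otherwise.

## 5 Iteration Complexity

**Notation.** We write $\lambda:=K/b^2$, $A:=\sqrt{1+2B}$ and $W:=3\sqrt B$. Since $B\ge2$, we have $A+2\le W$. Sections 5.1 to 5.3 use Assumptions 1 and 2.

### 5.1 Initial Theoretical Analysis

We first replace the profile by finitely many levels, called *marks*. A step can fail only if a mark lies just below the current level, and a failed step does limited damage.

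**Lemma 1** (Descent Away from Marks, Proof in Appendix C). There is a set $\mathcal M\subset[f_*,f^*]$ with $|\mathcal M|\le4B$ such that the following hold whenever $\mathcal G(\mathbf x)>\epsilon$ and $0<r\le\epsilon$.

(a) $|\phi'_{\mathbf x}|\le A$ on $[0,r]$. In particular, $f(\mathbf x[r])\le f(\mathbf x)+Ar$.

(b) Call the step *safe* if $r\le\epsilon2^{-K-1}$ or if the interval $(f(\mathbf x)-2r,f(\mathbf x))$ contains no mark. A safe step has $\phi'_{\mathbf x}\le-1/2$ on $[0,r]$. In particular, $f(\mathbf x[r])\le f(\mathbf x)-r/2$.

### 5.2 Analysis for LACG-D

LACG-D never checks whether a step succeeded, so a long step may undo the work of many short ones. The proof has two parts. First, we identify levels that steps of a given size cannot cross upwards. Second, we show that the schedule pushes the objective from one such level down to another.

A real number $a$ is a *$k$-barrier* if $k=0$ or if $(a-Wr_k,a)$ contains no mark. For $k\ge1$, every $k$-barrier is also a $(k-1)$-barrier.

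**Lemma 2** (Proof in Appendix D.1). If $a$ is a $k$-barrier, $\mathcal G(\mathbf x)>\epsilon$ and $f(\mathbf x)\le a$, then $f(\mathbf x[r_k])\le a$.

**Lemma 3** (Proof in Appendix D.2). Let $a_-\le a_+$ be $k$-barriers with $a_+-a_-\le\ell_k:=4B^2Wr_k$, and suppose that $[a_-,a_+)$ contains fewer than $2^j$ marks. If all steps of $\mathsf S(k,j)$ are executed, starting at a point with $f\le a_+$, then the final point satisfies $f\le a_-$.

These lemmas give the complexity of LACG-D.

**Theorem 4** (Proof in Appendix D.3). LACG-D stops at an $\epsilon$-stationary point before exhausting its schedule. It uses at most

$$U(B,K):=2^{12}B^5(2+\lambda)^{b+3}$$

gradients and LMO calls. In particular, $N(B,K)\le U(B,K)$.

**Remark.** The method can be made Lipschitz-free. Run it for all pairs $(b,K)$ with $K$ a power of two, in nondecreasing order of $U$, until one run stops. Rounding $K$ up to a power of two multiplies $U$ by at most $8B$, and only $\mathcal O(\log^2U)$ pairs have budget at most $8BU$. The total cost is therefore $\mathcal O(BU\log^2U)$, and $\epsilon$ is the only parameter needed.

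### 5.3 Analysis for LACG-V and LACG-R

These two variants test their steps. Call a test *correct* unless it rejects a safe step or accepts a step with $f(\mathbf x[r])>f(\mathbf x)-r/4$.

**Lemma 5** (Proof in Appendix E.1). No run of LACG-V or LACG-R begins with more than $N_0:=130B(K+1)$ consecutive correct tests.

**Theorem 6** (Proof in Appendix E.2).

(a) LACG-V finds an $\epsilon$-stationary point with $\mathcal O(BK)$ function values, gradients and LMO calls.

(b) Let $\delta\in(0,1)$ and $m=\lceil12\sqrt B\ln((N_0+1)/\delta)\rceil$. With probability at least $1-\delta$, LACG-R finds an $\epsilon$-stationary point with $\mathcal O(BK)$ LMO calls and $\mathcal O(B^{3/2}K\log(BK/\delta))$ gradients.

### 5.4 Lower Bounds

We begin with ALFCG-D, the exact-gradient variant of Yuan (2026). It moves from $\mathbf x_t$ toward $\mathbf v_t=\mathrm{LMO}(\nabla f(\mathbf x_t))$ by the fraction $\min\{1,\mathcal G(\mathbf x_t)/(L_t\|\mathbf v_t-\mathbf x_t\|^2)\}$, with $L_t$ given by (3).

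**Proposition 7** (Proof in Appendix F.1). For every $\rho>0$ there are $\epsilon$ and $B$ such that, as $K\to\infty$, ALFCG-D started at $0$ needs $\Omega(4^K)$ iterations on some convex function on $[0,1]$ satisfying Assumptions 1 and 2.

The general lower bound has three parts. First, we answer the queries with unit vectors that keep the FW gap large. Second, we realize these answers as gradients of a function $q$ whose curvature is polynomial in the number of queries. Third, we compose $q$ with a scalar function that folds its range into a tiny interval. The folding preserves the reported gradients and makes the curvature of $q$ negligible in (4). It adds curvature near only a few levels.

**Lemma 8** (Resisting Oracle, Proof in Appendix F.2). Any $T\ge1$ adaptive queries $\mathbf x_1,\dots,\mathbf x_T$ in the unit disk can be answered online by unit vectors $\mathbf g_1,\dots,\mathbf g_T$ such that, for all $i,l$,

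$$\langle\mathbf g_i,\mathbf x_i\rangle\ge-\tfrac12,\qquad\|\mathbf g_i-\mathbf g_l\|\le512T^2\|\mathbf x_i-\mathbf x_l\|.$$

**Lemma 9** (Interpolation, Proof in Appendix F.3). For data as in Lemma 8, there is a differentiable $q:\mathbb R^2\to\mathbb R$ such that $\nabla q(\mathbf x_i)=\mathbf g_i$ for all $i$, $\|\nabla q\|\le3$ everywhere, and $\nabla q$ is $(10T)^{c_1}$-Lipschitz. Here $c_1\ge1$ is an absolute constant.

**Lemma 10** (Folding, Proof in Appendix F.4). Let $d\ge j\ge1$ be integers, let $w>0$, and let $Y\subset\mathbb R$ satisfy $1\le|Y|\le T<\binom dj$. There is a continuous piecewise affine function $p:\mathbb R\to[0,(10T)^dw]$ with finitely many breakpoints such that:

(a) all slopes of $p$ lie in $\{-1,0,1\}$, and the slope is $1$ on $(y-w,y+w)$ for every $y\in Y$;

(b) $p$ takes at most $2^j$ distinct values at its breakpoints.

Combining the three lemmas yields our main lower bound.

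**Theorem 11** (Proof in Appendix F.5). There is an absolute constant $c>0$ such that, for all $b\ge10$ and $K\ge1$,

$$N(B,K)\ge\Big(\frac{c\,\lambda}{\log_2(2+\lambda)}\Big)^{b-9}.$$

The bound holds already when $\mathcal X$ is the unit disk and $\epsilon=2/5$.

**Corollary 12** (Proof in Appendix F.6).

(a) For fixed $b\ge10$ and $K\to\infty$, we have $K^{b-9-o(1)}\le N(B,K)\le K^{b+3+o(1)}$.

(b) If $B\to\infty$ and $\lambda\to\infty$, then $N(B,K)=B^{(1+o(1))\log_2\lambda}$. In particular, $N(B,B)=B^{(1+o(1))\log_2B}$.

(c) Along any sequence with $B\to\infty$, $N(B,K)$ is bounded by a polynomial in $BK$ if and only if $K=\mathcal O(\log^2B)$.

**Remark.** ① Part (a) shows that $B$ determines the *degree* of the dependence on $\log L$. With function values the degree is at most one for every $B$. ② The obstruction is not ignorance of $B$ or $K$, since both are given. The method lacks the knowledge of which levels are curved and of its own current level.

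## 6 Conclusions

A deterministic method can adapt to the average curvature over levels without evaluating the objective, and the optimal cost of doing so is quasi-polynomial. A fixed schedule attains the leading exponent, so feedback from gradients or displacements cannot improve that exponent. Function values or randomness restore polynomial complexity.

Our results concern exact gradients and no composite term. The factor $B^5$ in Theorem 4 is not optimized, and for a constant profile the classical short step has the better bound. We do not know whether the exponent $3/2$ in Theorem 6(b) can be lowered to $1$.

# Appendix

Appendix A compares the methods and Appendix B states the one external theorem that we use. Appendices C to F contain the proofs for Sections 5.1 to 5.4.

## A Comparison of Conditional Gradient Methods

| Method | Value-free | Deterministic | Queries under Assumptions 1 and 2 |
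|---|---|---|---|
| Short step with global $L$ | yes | yes | $\mathcal O(B\,2^K)$ |
| ALFCG-D (Yuan, 2026) | yes | yes | $\Omega(4^K)$ for some fixed $B$ |
| LACG-V (backtracking) | no | yes | $\mathcal O(BK)$ |
| LACG-R | yes | no | $\tilde{\mathcal O}(B^{3/2}K)$ |
| LACG-D | yes | yes | at most $B^{(1+o(1))\log_2\lambda}$ |
| Every method of this type | yes | yes | at least $B^{(1-o(1))\log_2\lambda}$ |

The last two rows refer to $B\to\infty$ and $\lambda\to\infty$.

## B Supporting Lemma

**Lemma 13** (Wells, 1973; see also Le Gruyer, 2009). Let $\Gamma>0$. Suppose finitely many triples $(\mathbf x_i,P_i,\mathbf g_i)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy, for all $i,l$,

$$P_l-P_i-\tfrac12\langle\mathbf g_i+\mathbf g_l,\mathbf x_l-\mathbf x_i\rangle\le\tfrac\Gamma4\|\mathbf x_l-\mathbf x_i\|^2-\tfrac1{4\Gamma}\|\mathbf g_l-\mathbf g_i\|^2.$$

Then there is $P:\mathbb R^n\to\mathbb R$ with $\Gamma$-Lipschitz gradient such that $P(\mathbf x_i)=P_i$ and $\nabla P(\mathbf x_i)=\mathbf g_i$ for all $i$.

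## C Proof for Section 5.1

*Proof of Lemma 1.* Let $\mu=(D/\epsilon)^2\mathcal L$, extended by zero outside $[f_*,f^*]$. By (4), $\int\mu\le B$ and $\mu\le2^K/\epsilon$. For each integer $1\le i\le4\int\mu$, choose $z_i\in[f_*,f^*]$ with $\int_{-\infty}^{z_i}\mu=i/4$. These are the marks. Every open interval without marks has $\mu$-integral at most $1/4$.

**Energy inequality.** Write $\phi=\phi_{\mathbf x}$. The function $\phi'$ is Lipschitz. Since $\|\mathbf v-\mathbf x\|/\mathcal G(\mathbf x)\le D/\epsilon$, Assumption 2 gives $|\phi''|\le\mu(\phi)$ almost everywhere. If $\phi'$ has no zero in $(u_1,u_2)$, then $\phi$ is monotone there, and a change of variables gives

$$|\phi'(u_2)^2-\phi'(u_1)^2|\le2\int_{u_1}^{u_2}\mu(\phi)\,|\phi'|\,du=2\int_{\phi([u_1,u_2])}\mu.\tag{6}$$

**Part (a).** Suppose $\phi'(u_2)\ne0$. Let $u_1$ be the last zero of $\phi'$ before $u_2$, or $0$ if there is none. Then $\phi'(u_1)^2\le1$, and (6) gives $\phi'(u_2)^2\le1+2B$.

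**Part (b).** If $r\le\epsilon2^{-K-1}$, then $\phi'\le-1+r2^K/\epsilon\le-1/2$ on $[0,r]$.

Otherwise, let $u$ be the largest number in $[0,r]$ such that $-2\le\phi'\le-1/2$ on $[0,u]$. Then $\phi([0,u])\subset[f(\mathbf x)-2r,f(\mathbf x)]$, so (6) gives $|\phi'(u)^2-1|\le1/2$. Hence $-2<\phi'(u)<-1/2$, and continuity forces $u=r$. ∎

## D Proofs for Section 5.2

### D.1 Proof of Lemma 2

If $k=0$, the step is safe because $r_0\le\epsilon2^{-K-1}$. Let $k\ge1$ and $s=f(\mathbf x)$. If $s\le a-Ar_k$, apply Lemma 1(a). Otherwise $(s-2r_k,s)\subset(a-Wr_k,a)$, since $A+2\le W$. The step is then safe and decreases $f$. ∎

### D.2 Proof of Lemma 3

We use induction on $k+j$.

**Base case: $k=0$ or $j=0$.** By Lemma 2, the objective stays at most $a_+$, and once it is at most $a_-$ it remains so.

Every step from a level $s\in(a_-,a_+]$ is safe. For $k=0$ this follows from the size of $r_0$. For $k\ge1$ and $j=0$, the interval $(s-2r_k,s)$ lies in $(a_--Wr_k,a_-)\cup[a_-,a_+)$, which contains no mark. Each such step gains at least $r_k/2$, and $Rr_k/2\ge12B^{5/2}r_k=\ell_k$. The claim follows.

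**Inductive step.** Let $k,j\ge1$. We construct $k$-barriers $a_-\le a'_-\le a'_+\le a_+$ with two properties:

1. $a'_+-a'_-\le\ell_{k-1}$.
2. Each of $[a_-,a'_-)$ and $[a'_+,a_+)$ contains fewer than $2^{j-1}$ marks.

If $[a_-,a_+)$ contains no mark, take $a'_-=a'_+=a_+$.

Otherwise, let $z$ be a median mark of this interval, so that fewer than $2^{j-1}$ of its marks lie strictly on either side of $z$. The numbers that are not $k$-barriers form the open set

$$O=\bigcup_{z'\in\mathcal M}(z',z'+Wr_k),$$

whose measure is at most $4BWr_k=\ell_{k-1}$. Let $a'_-$ be the largest $k$-barrier not exceeding $z$. Let $a'_+$ be the smallest $k$-barrier exceeding $z$, which exists because $(z,z+Wr_k)\subset O$. Then $a_-\le a'_-\le z<a'_+\le a_+$, which gives property 2. The set $(a'_-,a'_+)\setminus\{z\}$ lies in $O$, which gives property 1.

Now apply the induction hypothesis to the three parts of (5). The first copy of $\mathsf S(k,j-1)$ ends with $f\le a'_+$. Since $a'_\pm$ are also $(k-1)$-barriers, $\mathsf S(k-1,j)$ ends with $f\le a'_-$. The second copy of $\mathsf S(k,j-1)$ ends with $f\le a_-$. ∎

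### D.3 Proof of Theorem 4

The numbers $a_+=f^*+W\epsilon$ and $a_-=f_*-\epsilon$ are $h$-barriers. They satisfy $a_+-a_-\le(B+W+1)\epsilon\le\ell_h$, and $|\mathcal M|<2^{b+3}$. If the whole schedule were executed, Lemma 3 would give a feasible point with $f<f_*$. So the method stops, and it makes at most as many queries as the schedule has entries.

By (5) and Pascal's identity, $\mathsf S(k,j)$ has at most $R\,2^j\binom{k+j}j$ entries. Take $k=h$ and $j=b+3$. Since $h\le K/b+1$, we have $h/j\le\lambda+1$. Using $R\le25B^{5/2}$ and $e^b\le B^{3/2}$, we obtain

$$R\,2^j\binom{h+j}j\le200B^{7/2}\big(e(2+\lambda)\big)^{b+3}\le2^{12}B^5(2+\lambda)^{b+3}.\qquad∎$$

## E Proofs for Section 5.3

### E.1 Proof of Lemma 5

While all tests are correct, the objective is nonincreasing. A rejected step is unsafe. Its size $r$ is therefore one of the $K+1$ numbers $\epsilon,\epsilon/2,\dots,\epsilon2^{-K}$, and its starting level lies in $(z,z+2r)$ for some mark $z$.

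Between two rejections of size $r$, a step of size $r/2$ is accepted, and this lowers $f$ by at least $r/8$. Each pair $(z,r)$ thus accounts for at most $16$ rejections, for a total of at most $64B(K+1)$.

Acceptances with $r<\epsilon$ double $r$, so they are no more numerous than rejections. There are at most $4(f^*-f_*)/\epsilon\le4B$ acceptances with $r=\epsilon$. Altogether there are at most $128B(K+1)+4B\le N_0$ tests. ∎

### E.2 Proof of Theorem 6

**Part (a).** Every test of LACG-V is correct by Lemma 1(b), so Lemma 5 applies.

**Part (b).** LACG-R accepts every safe step by Lemma 1(b). Suppose that $f(\mathbf x[r])>f(\mathbf x)-r/4$, and let $\alpha$ be the fraction of $[0,r]$ on which $\phi'_{\mathbf x}>-1/2$. Lemma 1(a) gives

$$-\tfrac14<-\tfrac12(1-\alpha)+A\alpha,\qquad\text{so}\qquad\alpha>\frac1{4A+2}\ge\frac1{12\sqrt B}.$$

Given the past, this step is accepted with probability at most $e^{-\alpha m}\le\delta/(N_0+1)$. With probability at least $1-\delta$, none of the first $N_0+1$ tests is therefore incorrect. By Lemma 5, the method then stops after at most $N_0$ tests. Each iteration uses at most $m+1$ gradients and one LMO call. ∎

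## F Proofs for Section 5.4

### F.1 Proof of Proposition 7

Define

$$d_t=\min(1,1/L_t),\qquad L_t=\rho\Big(1+\sum_{i<t}L_i^2d_i^2\Big)^{1/2}.$$

Since $\min(\rho,1)\le L_id_i\le1$, the sequence $L_t$ increases strictly to infinity and satisfies $L_t\le\rho\sqrt{1+t}$.

Put $x_0=0$ and $x_{t+1}=x_t+(-1)^td_t$. The closed intervals $I_t$ with endpoints $x_t$ and $x_{t+1}$ are nested in $[0,1]$. They shrink to a point $z$, which lies in $(0,1)$ because $d_t$ is eventually strictly decreasing. Set $\epsilon=\frac12\min(z,1-z)$.

Given $T$, let $f'$ be continuous, equal to $-1$ to the left of $I_T$, equal to $1$ to its right, and affine on $I_T$. For $t\le T$ we have $f'(x_t)=(-1)^{t+1}$ and $\mathcal G(x_t)=|v_t-x_t|>\epsilon$. Since $d_t\le|v_t-x_t|\le1$, ALFCG-D moves by $\min(1/L_t,|v_t-x_t|)=d_t$. It therefore generates $x_0,\dots,x_T$, none of which is $\epsilon$-stationary.

A valid profile equals $2/d_T$ on $[f_*,f_*+d_T/4]$ and zero elsewhere. Its integral is $1/2$, and $f^*-f_*\le1$, so $B$ can be chosen depending only on $\rho$. The second condition in (4) holds if $2^K\ge(2/\epsilon)\max(1,\rho\sqrt{1+T})$. This permits $T=\Omega(4^K)$. ∎

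### F.2 Proof of Lemma 8

Write $\mathbf x=(\xi,\zeta)$ and $\omega=1/(32T^2)$. Consider the $T+1$ disjoint strips

$$\Big\{\mathbf x:\ \Big|\xi-\frac i{4T}\Big|<\frac1{8T}\Big\},\qquad i=0,\dots,T.$$

The *tip* $\xi_*\in[0,1/4]$ is the center of the leftmost strip that contains no query. We also maintain a continuous piecewise affine function $\gamma$ on $(-\infty,\xi_*]$. It vanishes on $(-\infty,0]$ and has slopes in $[0,1]$.

For $\xi>\xi_*$, set $V(\mathbf x)=(1,0)$. For $\xi\le\xi_*$, set

$$V(\mathbf x)=(-\cos\pi\tau,\ \sin\pi\tau),\qquad\tau=\operatorname{clip}_{[-1,1]}\frac{\zeta-\gamma(\xi)}{\omega+4\max(-\xi,0)}.$$

Note that $V=(1,0)$ when $|\tau|=1$. On receiving a query, we update $\xi_*$ and $\gamma$ and then answer with $V$.

**Consistency.** Suppose the tip moves from $\xi_*$ to $\xi_*'$. We extend $\gamma$ affinely with a slope $\sigma\in[0,1]$. An earlier query with $\xi_*<\xi\le\xi_*'$ received the answer $(1,0)$ and satisfies $\xi-\xi_*\ge1/(8T)$. The slopes for which it would have $|\zeta-\gamma(\xi)|<\omega$ form an interval of length at most $16T\omega=1/(2T)$. Some $\sigma\in[0,1]$ avoids all these intervals, and with this choice $V$ is unchanged at all earlier queries. Hence every answer is a value of the final field $V$.

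**The inner product.** For $\xi\le0$, the numbers $\tau$ and $\zeta$ have the same sign, so $V_2\zeta\ge0$. There are three cases.

- If $\xi\le-1/2$, then $|\tau|\le1/2$. Hence $V_1\le0$ and $\langle V,\mathbf x\rangle\ge0$.
- If $-1/2<\xi\le0$, then $\langle V,\mathbf x\rangle\ge V_1\xi\ge-1/2$.
- If $\xi>0$ and $V=(1,0)$, the inner product is positive. If $\xi>0$ and $V\ne(1,0)$, then $\xi\le1/4$ and $|\zeta|\le1/4+\omega$, so $\|\mathbf x\|<1/2$.

**The Lipschitz bound.** On the half-plane $\xi\le\xi_*$, the function $\tau$ is locally Lipschitz, with $|\partial_\xi\tau|\le4/\omega$ and $|\partial_\zeta\tau|\le1/\omega$ almost everywhere. So $V$ is Lipschitz there with constant $5\pi/\omega\le512T^2$. On the other half-plane $V$ is constant. Queries on opposite sides of the tip are at least $1/(4T)$ apart, so their difference quotient is at most $8T$. ∎

### F.3 Proof of Lemma 9

Discard repeated queries, and put $\Lambda=512T^2$ and $\Gamma=5\Lambda T^2$.

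**Choosing values.** Take a Euclidean minimum spanning tree of the queries. Choose numbers $P_i$ such that $P_l-P_i=\frac12\langle\mathbf g_i+\mathbf g_l,\mathbf x_l-\mathbf x_i\rangle$ along every tree edge.

For an arbitrary pair $i,l$, let $\varrho=\|\mathbf x_l-\mathbf x_i\|$ and $\bar{\mathbf g}=\frac12(\mathbf g_i+\mathbf g_l)$. The tree path between them has fewer than $T$ edges. By minimality of the tree, each has length at most $\varrho$. Every answer along the path is therefore within $\Lambda T\varrho$ of $\bar{\mathbf g}$. Summing over the path gives

$$P_l-P_i-\langle\bar{\mathbf g},\mathbf x_l-\mathbf x_i\rangle\le\Lambda T^2\varrho^2\le\Big(\frac\Gamma4-\frac{\Lambda^2}{4\Gamma}\Big)\varrho^2.$$

Lemma 13 yields an interpolant $P$ with $\Gamma$-Lipschitz gradient. In particular, $\|\nabla P\|\le2$ within distance $1/\Gamma$ of the queries.

**Bounding the gradient everywhere.** Fix a smooth $\theta:\mathbb R^2\to[0,1]$ supported in the open unit disk, with $\theta(\mathbf 0)=1$. Let $C\ge1$ bound the norms of its gradient and Hessian. With $\nu=1/(CT^2\Gamma)$, define

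$$\chi(\mathbf x)=1-\prod_i\big(1-\theta(\Gamma(\mathbf x-\mathbf x_i))\big),\qquad\psi(y)=\int_{-\infty}^y\max\Big(0,\,1-\frac{\min_i|u-P_i|}\nu\Big)du.$$

The cutoff satisfies $0\le\chi\le1$, $\|\nabla\chi\|\le CT\Gamma$ and $\|\nabla^2\chi\|\le(CT\Gamma)^2$. We also have $0\le\psi\le T\nu=1/(CT\Gamma)$ and $0\le\psi'\le1$, and $\psi'$ is $(1/\nu)$-Lipschitz.

Let $q=\chi\cdot\psi(P)$. Then

$$\nabla q=\psi(P)\nabla\chi+\chi\,\psi'(P)\nabla P$$

has norm at most $1+2=3$. At $\mathbf x_i$ we have $\chi=1$, $\nabla\chi=\mathbf 0$ and $\psi'(P)=1$, so $\nabla q(\mathbf x_i)=\mathbf g_i$. Finally, $\nabla q$ is locally Lipschitz, and almost everywhere

$$\|\nabla^2q\|\le CT\Gamma+4CT\Gamma+4/\nu+\Gamma=\mathcal O(T^6).\qquad∎$$

### F.4 Proof of Lemma 10

Put $w_k=(10T)^kw$ and $H_k=w_k/2$. A *$k$-block* is a connected component of $Y+[-w_k,w_k]$. For $k\ge1$, its *children* are the $(k-1)$-blocks that it contains.

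**Counting branching patterns.** To each $k$-block $I$ we assign a family $\mathcal E(I)$ of subsets of $\{1,\dots,k\}$. For $k=0$, let $\mathcal E(I)=\{\emptyset\}$. For $k\ge1$, let $\mathcal E(I)$ consist of

- every set $J$ that belongs to the family of at least one child, and
- every set $J\cup\{k\}$ such that $J$ belongs to the families of at least two children.

Then $|\mathcal E(I)|$ is at most the sum of the sizes of the children's families. By induction, $|\mathcal E(I)|\le|Y\cap I|$. The families of all $d$-blocks together therefore contain at most $T<\binom dj$ sets. So some $J^\circ\subset\{1,\dots,d\}$ of size $j$ belongs to none of them.

**Excursions.** For $J\subset\{1,\dots,d\}$, let

$$Z_J=\Big\{\sum_{k\in S}H_k:\ S\subset J\Big\}.$$

A *$J$-excursion* on a block $I$ is a nonnegative continuous piecewise affine function with finitely many breakpoints and the following properties. It vanishes outside $I$, it satisfies (a) for the points of $Y\cap I$, and its values at breakpoints lie in $Z_J$.

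We claim that every $k$-block $I$ has a $J$-excursion for every $J\subset\{1,\dots,k\}$ with $J\notin\mathcal E(I)$. For $k=0$ there is no such $J$. For $k\ge1$, put $J'=J\setminus\{k\}$ and argue by induction.

*Case 1: $J'$ belongs to no child's family.* Add up $J'$-excursions on all the children. These are disjoint closed intervals, so the sum is a $J$-excursion on $I$.

*Case 2: $J'$ belongs to the family of a child $I^*$.* Since $J\notin\mathcal E(I)$, we must have $k\in J$, and $I^*$ is the only such child. Fix $y\in Y\cap I^*$ and let $\bar y=\max(Y\cap I)$.

The children have total length at most $2Tw_{k-1}$, while $H_k=5Tw_{k-1}$. Hence there is $u\in(y-H_k,y)$ such that neither $u$ nor $u+H_k$ lies in a child. Consider the trapezoid function that

- rises from $0$ to $H_k$ on $[u,u+H_k]$,
- stays at $H_k$ until $\bar y+H_k$, and
- falls to $0$ on $[\bar y+H_k,\bar y+2H_k]$.

It vanishes outside $I$. Every child lies entirely before the rise, inside the rise, or on the plateau, and $I^*$ lies inside the rise.

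On the children inside the rise, the slope is already $1$. On every other child, add a $J'$-excursion, which exists by induction. The values at breakpoints of the sum lie in $Z_{J'}\cup(H_k+Z_{J'})=Z_J$. This proves the claim.

**Conclusion.** Let $p$ be a sum of $J^\circ$-excursions, one on each $d$-block. It satisfies (a), and it satisfies (b) because $|Z_{J^\circ}|\le2^j$. Its maximum is attained at a breakpoint, so it is at most $\sum_{k=1}^dH_k\le w_d$. ∎

### F.5 Proof of Theorem 11

Let $\mathcal X$ be the unit disk, so $D=2$, and let $\epsilon=2/5$. Put $j=b-9$. For an integer $t\ge2$, set

$$d=tj,\qquad T=t^j-1<\binom dj.$$

**The hard function.** Run any deterministic value-free method for $T$ queries against the oracle of Lemma 8. If it halts earlier, append arbitrary queries. Let $q$ be given by Lemma 9, and put

$$L_q=(10T)^{c_1},\qquad w=(10T)^{-d-c_1}.$$

Apply Lemma 10 to $Y=\{q(\mathbf x_i):1\le i\le T\}$, and let $Z$ be the set of values of $p$ at its breakpoints. Define

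$$\varphi(y)=\frac1{2w}\int_{y-w}^{y+w}p(u)\,du,\qquad f=\varphi\circ q.$$

Then $0\le f\le1/L_q$. From $\varphi'(y)=(p(y+w)-p(y-w))/(2w)$, we see that $|\varphi'|\le1$, that $\varphi'$ is $(1/w)$-Lipschitz, and that $\varphi'=1$ on $Y$.

In particular, $\nabla f(\mathbf x_i)=\mathbf g_i$, so the method makes the same queries when run on $f$. None of them is $\epsilon$-stationary, because

$$\mathcal G(\mathbf x_i)=1+\langle\mathbf g_i,\mathbf x_i\rangle\ge\tfrac12>\epsilon.$$

**The curvature profile.** If $[y-w,y+w]$ contains no breakpoint of $p$, then $\varphi'$ is constant near $y$. If it contains a breakpoint $y_0$, then $|\varphi(y)-p(y_0)|\le w$. Since $\nabla f=\varphi'(q)\nabla q$ and $\|\nabla q\|\le3$, the gradient of $f$ is Lipschitz, and a valid profile is

$$\mathcal L(s)=L_q+\frac9w\,\mathbf 1\{\operatorname{dist}(s,Z)\le w\}.$$

Its integral over $[f_*,f^*]$ is at most $1+18\cdot2^j$. As $L_q\ge10$, the first quantity in (4) is at most

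$$\tfrac14+25\,(1+18\cdot2^j)\le2^{j+9}=B.$$

The second quantity is at most $100/w\le(10T)^{d+c_1+2}$. Its binary logarithm is therefore at most

$$(tj+c_1+2)(j\log_2t+4)\le c_2\,b^2\,t\log_2t$$

for an absolute constant $c_2\ge1$. We have shown that

$$c_2\,t\log_2t\le\lambda\quad\Longrightarrow\quad N(B,K)\ge T+1=t^{b-9}.\tag{7}$$

**Choosing $t$.** Let $c=1/(2c_2)$ and $t_0=c\lambda/\log_2(2+\lambda)$. If $t_0\le1$, the theorem is trivial. Otherwise $t=\lceil t_0\rceil$ satisfies $2\le t\le2t_0\le2+\lambda$. Hence $c_2t\log_2t\le\lambda$, and (7) applies. ∎

### F.6 Proof of Corollary 12

For $b\ge10$, Theorems 4 and 11 give

$$(b-9)\big(\log_2\lambda-\log_2\log_2(2+\lambda)+\log_2c\big)\le\log_2N(B,K)\le(b+3)\log_2(2+\lambda)+5b+12.$$

Parts (a) and (b) follow directly.

For (c), if $\lambda$ is bounded, the upper bound is $\mathcal O(b)$. If $\lambda$ is unbounded, pass to a subsequence on which $\lambda\to\infty$. There $\log_2N(B,K)\sim b\log_2\lambda$, whereas

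$$\log_2(BK)=b+2\log_2b+\log_2\lambda=o(b\log_2\lambda).\qquad∎$$
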